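# How Much Can Tax Relief Redistribute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** School districts that compete for wealthy residents spend more than they would if the quality gaps between them were fixed. I ask how high a spending floor this excess can finance, with no outside revenue and no district made worse off. I work in the housing market of Valenzuela-Stookey (2020). I assume no income effects, a common district taste for schools, regularly distributed valuations, and a marginal cost of school quality that is convex in spending. If districts are small enough, then for all housing stocks and in every equilibrium, the floor can be placed one quarter of the way from fixed-gap spending to average spending. No larger fraction can be guaranteed, and without transfers between districts no positive fraction can. When quality is logarithmic in spending, I find the exact worst-case trade-off between the floor and total spending. With income effects, the guarantee extends to pure equilibria under further conditions, chiefly on housing stocks. Consent here is that of current homeowners, and some future residents may lose.

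---

A state that wants to raise spending in its poorest school districts usually needs money from the others, and the others can refuse. Valenzuela-Stookey (2020) finds a source of money that they may be willing to give up. Home prices depend on differences in school quality, so part of what a district spends only preserves its position. If competing districts cut back together, all of them gain. He shows that suitable caps benefit the capped districts and, at unchanged spending elsewhere, the remaining districts too. He also suggests that a fee on high spending, or "tax-on-tax", could pass the gains to poor districts.

That analysis does not say how large the gains are, or whether they can pay for more than a slight improvement at the bottom. The difficulty is that better schools at the bottom erode the price premium of every home above. The owners of those homes must be compensated, and the amount depends on how the whole population is sorted.

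This paper gives a sharp answer. Let $\tilde e$ be the spending a district would choose if quality gaps were fixed, and let $\bar e$ be average equilibrium spending. Under the assumptions listed in the abstract, there is a budget-balanced reform that makes every district strictly better off and has every district spend at least

$$\tilde e+\tfrac14(\bar e-\tilde e).$$

How small the districts must be does not depend on their housing stocks (Theorem 1). The constant $1/4$ cannot be improved (Theorem 2). The floor is measured from $\tilde e$, which is what the poorest district spends when districts are perfectly sorted by income. If all districts are well mixed, the floor may already be met.

To see where the constant comes from, let quality be the logarithm of spending and let $\tilde e$ be negligible. First raise every district that spends less than $k$ up to $k$. The main step of the paper shows that this costs about $k$ per home at most, *including all losses in home values*. Then halve all spending. This changes no quality gap, hence no household's cost of housing, and it saves at least $\bar e/2$ per home. With $k=\bar e/2$ the savings cover the cost, and no district ends below $\bar e/4$.

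The observation that a gap-preserving cut leaves housing costs unchanged is Valenzuela-Stookey's. The bound on the cost of a floor, the resulting guarantee and its sharpness are, to my knowledge, new. Three other lines of work are related.

*School finance.* Fernández and Rogerson (1996, 2003) and Calabrese, Epple and Romano (2024) study school finance policies and the political support for them. Hoxby (2001) shows that equalization can level spending down. Hoxby and Kuziemko (2004) document large losses of property wealth under the Texas scheme. I require that such losses be compensated, and bound what can still be achieved.

*Assignment and screening.* Prices are those of an assignment market, as in Määttänen and Terviö (2014). I express their sum through virtual values, following Mussa and Rosen (1978) and Myerson (1981). Brueckner (1983) connects property value maximization to residents' willingness to pay. Ronnen (1991) shows that a minimum quality standard intensifies price competition.

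*Sorting as information.* A district's spending is an imperfect signal of its residents' valuations. Bounding the cost of a floor over all housing stocks is therefore a persuasion problem. I use the duality method of Kolotilin (2018) and Kolotilin, Corrao and Wolitzky (2023), which Kolotilin and Wolitzky (2026) apply to segregation. The needed inequality is proved directly. In the perfectly sorted limit, the constant is related to the sharp $L\log L$ inequality of Gilat (1986).

Section 1 sets out the model and Section 2 describes prices. Section 3 contains the results. Proofs are in the appendix.

## 1 The model

There are $N$ districts. District $j$ has a share $\mu_j>0$ of a unit mass of homes, and $\bar\mu=\max_j\mu_j$. Its home qualities have a continuous CDF $Q_j$ with bounded support. I call $(\mu_j,Q_j)_{j\le N}$ a *geography*.

District $j$ spends $e_j>0$ per home and obtains school quality $s_j=s(e_j)$. The marginal cost of quality is $c(e)=1/s'(e)$.

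**Assumption 1.** $c$ is convex and continuously differentiable, with $c'>0$ and $c(0+)=0$.

This covers $s(e)=\log e$ and every isoelastic technology under which the price elasticity of demand for spending is below one.

In each period a unit mass of households arrives, indexed by income rank $t\in[0,1]$. A home of quality $q$ in district $j$ has *location quality* $\ell=q+s_j$. Its *user cost* is $P=p_1+\tau-p_2/(1+r)$, where $p_1$ is the purchase price, $\tau$ the tax bill and $p_2$ the resale price. Household $t$ has payoff $W(t)\ell-P$. The function $W$ is continuous, strictly increasing and piecewise $C^1$, with $W(0)=0$. Write $\Lambda=\sup W'<\infty$ and $\bar W=\int_0^1W$.

Thus richer households have a lower marginal utility of money, as in Valenzuela-Stookey (2020), but housing payments do not change that marginal utility. Section 3.6 allows them to.

Governments choose spending simultaneously and balance their budgets. Each maximizes $\theta s_j$ plus the average sale price of its homes, where $\theta>0$. This is a linear version of the objective in Valenzuela-Stookey (2020). As in the appendix to that paper, governments serve for one period and later play is independent of current choices. Up to a constant, district $j$'s payoff is therefore

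$$\Pi_j(e)=\theta s(e_j)+R_j(e)-e_j,$$

where $R_j$ is the average user cost of its homes. Let $S(e)=\sum_j\mu_j\Pi_j(e)$. An *equilibrium* is a Nash equilibrium of this game, possibly mixed, and $\bar e$ is the expected value of $\sum_j\mu_je_j$.

A *reform* consists of spending levels $e'$ and payments $T_j$ to the state with $\sum_j\mu_jT_j=0$. It *has floor* $f$ if $e'_j\ge f$ for all $j$. It is *acceptable* if every $\Pi_j(e')-T_j$ is at least $j$'s equilibrium payoff, and *strictly acceptable* if all these inequalities are strict. Payments that make $e'$ acceptable exist exactly when $S(e')$ is at least the equilibrium expectation of $S$.

Define the total valuation and the virtual value of rank $t$ by

$$Y(t)=\theta+W(t),\qquad \varphi(t)=Y(t)-(1-t)W'(t),$$

using right derivatives at kinks. Note that $\varphi=-\frac{d}{dt}[(1-t)Y]$.

**Assumption 2 (regularity).** $\varphi$ and $\varphi/Y$ are nondecreasing.

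The first condition is Myerson's. The second says that $Y$ has an increasing generalized failure rate (Lariviere, 2006). Both hold if $W$ has an increasing hazard rate, or if $Y$ is truncated Pareto with tail index at least one.

## 2 Housing market equilibrium

Given $e$, location quality has CDF $G(\ell)=\sum_j\mu_jQ_j(\ell-s_j)$ and quantile function $L$. By single crossing, household $t$ obtains $L(t)$. An outside option fixes the user cost of the worst location, which I normalize to zero. Incentive compatibility then gives

$$P(\ell)=\int_{-\infty}^{\ell}W(G(z))\,dz,\qquad R_j(e)=\int P(q+s_j)\,dQ_j(q).\tag{1}$$

Adding a constant to every $s_j$ leaves every $R_j$ unchanged. If quality gaps were fixed, each district would therefore maximize $\theta s(e)-e$. It would choose the *fixed-gap level* $\tilde e=c^{-1}(\theta)$.

**Lemma 1.** *Let $\bar q$ be mean home quality. Then*

$$S(e)=\int_0^1\varphi(t)L(t)\,dt-\sum_j\mu_je_j-\theta\bar q.\tag{2}$$

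## 3 District actions

### 3.1 Best responses

Let $w_j(e)$ be the average of $W$ among the residents of district $j$. A small district acts almost as if it were buying quality on their behalf.

**Lemma 2.** *$R_j$ is nonincreasing in the spending of other districts. Raising $s_j$ by $d>0$ raises $R_j$ by at least $d\max\{0,w_j(e)-\Lambda\mu_j\}$ and at most $dW(1)$. Under Assumption 1 an equilibrium exists. Every best response lies in $[\tilde e,c^{-1}(Y(1))]$ and satisfies*

$$c(e_j)\ge\theta+\mathbb E[w_j(e)]-\Lambda\mu_j,\tag{3}$$

*where the expectation is over the other districts' actions.*

Any reform can be implemented by a tax-on-tax. The state reimburses district $j$'s spending up to $e_j'$, charges a high fee on spending beyond that level, and collects a fixed assessment of $e_j'+T_j$. By Lemma 2, spending $e'_j$ is then strictly dominant. The state's budget balances at that outcome.

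### 3.2 The cost of a floor

Write $e\vee k$ for the profile in which all spending below $k$ is raised to $k$. For $k\ge\tilde e$ let

$$\Omega(k)=k-\tilde e-\theta\,[s(k)-s(\tilde e)]=\int_{\tilde e}^k\Big(1-\frac{\theta}{c(z)}\Big)dz,\qquad \xi=\bar\mu\,\frac{\Lambda\bar W}{\theta\,c'(\tilde e)}.$$

Here $\Omega(k)$ is what a district would lose from spending $k$ if its user costs were fixed. The term $\xi$ allows for market power and vanishes with district size.

**Lemma 3.** *Under Assumptions 1 and 2, in every geography and every equilibrium,*

$$\mathbb E\,[S(e)-S(e\vee k)]\le\Omega(k)+\xi\qquad\text{for all }k\ge\tilde e.$$

Suppose first that districts are tiny and perfectly sorted, and raise the floor by a dollar. Each home at the floor pays that dollar. The marginal household values the improvement at about a dollar, so each home above the floor loses about a dollar of its premium. Apart from the direct benefit $\theta s'$, the cost is one dollar per home, however many districts are at the floor.

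With heterogeneous homes this argument fails district by district. The richest resident of a poor district may value quality far above its cost, and her bid affects all higher prices. The lemma says that, under regularity, such mixing cannot raise the *total* cost above its value under perfect sorting.

### 3.3 A guaranteed floor

For $\tilde e\le f\le k$, define the *cut-and-floor* profile $e'$ by

$$s(e'_j)=s(e_j\vee k)-[s(k)-s(f)].\tag{4}$$

Districts that spent at most $k$ now spend $f$. The others all give up the same amount of quality. When $s=\log$, the rule is $e'_j=\max\{f,\lambda e_j\}$ with $\lambda=f/k$. It uses no information about housing stocks.

**Proposition 1.** *Under Assumptions 1 and 2, in every geography and every equilibrium,*

$$\mathbb E\,[S(e')-S(e)]\ \ge\ \Big(1-\frac{c(f)}{c(k)}\Big)\,\mathbb E\sum_j\mu_j(e_j-k)_+-\Omega(f)-\xi.\tag{5}$$

Choosing $f$ and $k$ gives the main result.

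**Theorem 1.** *Fix $W$, $s$ and $\theta$ satisfying Assumptions 1 and 2. There is $\mu^*>0$ such that, for every geography with $\bar\mu\le\mu^*$ and every equilibrium, some strictly acceptable reform has floor*

$$\tilde e+\tfrac14(\bar e-\tilde e).$$

The proof yields an explicit condition. Let $g=\bar e-\tilde e$, $f=\tilde e+g/4$, $k=\tilde e+g/2$ and $\rho=\theta/c(f)$. The reform works whenever

$$\xi<\frac g4\cdot\frac{\rho(1-\rho)}{2-\rho}.\tag{6}$$

In Theorem 1, a district that gains better schools or higher home values may pay higher taxes. When competition accounts for most spending, a lower floor is compatible with tax relief everywhere.

**Proposition 2.** *Under Assumptions 1 and 2, consider a pure equilibrium with $\bar e\ge6\tilde e$ and $\xi\le\tilde e$. Some strictly acceptable reform has floor $\bar e/6$ and lowers every district's tax bill: $e'_j+T_j<e_j$ for all $j$.*

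### 3.4 The guarantee is sharp

Now let $s=\log$. Then $\tilde e=\theta$ and $\Omega(f)=f-\theta-\theta\log(f/\theta)$. The next result identifies the combinations of floor and total spending that can be guaranteed. The upper bound applies to all reforms, including those that use full knowledge of the economy.

**Theorem 2.** *Let $s=\log$, $\theta<f<m$ and $\sqrt{f/m}\le\lambda\le1$. Put*

$$\Gamma=(1-\lambda)\Big(m-\frac f\lambda\Big)-\Omega(f).$$

*(i) Suppose Assumption 2 holds and $\xi<\Gamma$. In every pure equilibrium with $\bar e\ge m$, some strictly acceptable reform has $e'_j=\max\{f,\lambda e_j\}$.*

*(ii) Suppose $\Gamma<0$, and let $\delta>0$. There is a $W$ satisfying Assumption 2 such that, for all large $N$, some geography with $N$ equal districts has the following properties. The equilibrium is unique and $|\bar e-m|<\delta$. No acceptable reform has both floor $f$ and mean spending at least $\lambda\bar e$. If $\lambda=\sqrt{f/m}$, no acceptable reform has floor $f$ at all.*

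So as districts become small, the highest floor that can be guaranteed is the root $f^*\in(\theta,\bar e)$ of

$$\big(\sqrt{\bar e}-\sqrt{f^*}\big)^2=f^*-\theta-\theta\log(f^*/\theta).$$

The fraction $(f^*-\theta)/(\bar e-\theta)$ tends to $1/4$ as $\theta/\bar e\to0$. **The constant in Theorem 1 therefore cannot be raised.** As $\theta/\bar e\to1$, the fraction tends to $\sqrt2-1$. The worst economies are perfectly sorted, with nearly Pareto valuations and a small group of very poor households.

For illustration, let $\theta=0.6\,\bar e$ and neglect $\xi$. Then $f^*\approx0.755\,\bar e$, which requires a cut of 13 percent in districts above the floor. A cut of one percent already supports a floor of $0.66\,\bar e$.

### 3.5 Importance of transfers, size and regularity

If any of these three ingredients is removed, no positive fraction can be guaranteed.

**Proposition 3.** *Let $s=\log$.*

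*(a) For every $W$ and $N$, there is a geography with $N$ equal districts in which no acceptable reform with $T=0$ has a floor above $\tilde e$.*

*(b) For every $W$, there is a geography with two equal districts in which no acceptable reform has a floor above $\tilde e$.*

*(c) For every $\beta>0$, there are $\theta$, a $W$ violating Assumption 2, and geographies with arbitrarily small districts, in which no acceptable reform has floor $\tilde e+\beta(\bar e-\tilde e)$.*

Part (a) separates the two instruments proposed by Valenzuela-Stookey (2020). Caps can help the poorest district when its homes compete with those of capped districts. A guarantee that covers all geographies requires the tax-on-tax.

### 3.6 Income effects

Let $\omega(t,p)$ be the marginal willingness to pay for quality of a household of rank $t$ whose user cost is $p\ge0$. With the concave utility of Valenzuela-Stookey (2020), $\omega$ is the reciprocal of the marginal utility of money, so it rises with $t$ and falls with $p$.

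Assume these two monotonicity properties, weakly. Assume also that $\omega$ is Lipschitz, with constant $\Lambda$ in $t$, that it takes values in $[0,\bar\omega]$, and that $\omega(0,0)=0$. The price schedule in (1) is replaced by the solution of

$$P'(\ell)=\omega(G(\ell),P(\ell))$$

that vanishes below the worst location. District objectives are unchanged.

**Proposition 4.** *Under Assumption 1, consider a pure equilibrium with income effects.*

*(a) Suppose all home qualities lie in an interval of length $h$, and let $\xi'=2\bar\omega h+\Lambda\bar\mu\,[s(k)-s(\tilde e)]$. With no regularity condition, the profile (4) satisfies, for every $j$,*

$$\Pi_j(e')-\Pi_j(e)\ge\Big(1-\frac{c(f)}{c(k)}\Big)(e_j-k)_+-\Omega(f)-\xi'.$$

*(b) Suppose instead that all districts have the same log-concave density of home quality and that location qualities fill an interval. Suppose the equilibrium valuations $W(t)=\omega(t,P(L(t)))$ satisfy the conditions of Section 1, including Assumption 2. Then (5) holds.*

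*In either case the floor of Theorem 1 is strictly acceptable whenever $g>0$ and (6) holds, with $\xi'$ in place of $\xi$ in case (a).*

In case (a) the payments can be anonymous. With $s=\log$, each district pays a flat fee of $1/\lambda-1$ per dollar of spending above the floor, and the revenue is rebated equally per home.

## 4 Conclusion

With small districts and the stated conditions on preferences and technology, a state can convert a quarter of average excess spending into a floor for all districts, and every district will agree. It cannot count on more. With logarithmic technology, in the worst case, the floor comes at the price of lower total spending.

The agreement is that of current owners. Without income effects, a newcomer of rank $t$ receives $\int_0^tL\,dW$. When districts are perfectly sorted, the reform raises $L$ at low ranks and lowers it at high ranks, so any newcomers who lose are the richest ones.

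I have not obtained a guarantee that allows income effects and arbitrary housing stocks together. I have also not treated district objectives that are concave in money.

## Appendix: Omitted proofs

**Lemma 1.**

*Proof.* Write $W(G(z))=\int_0^{G(z)}W'(u)\,du$ in (1) and change the order of integration:

$$P(L(t))=\int_0^t[L(t)-L(u)]\,W'(u)\,du.\tag{7}$$

Hence $\sum_j\mu_jR_j=\int_0^1P(L(t))\,dt=\int_0^1[W-(1-t)W']\,L\,dt$. Add $\theta\sum_j\mu_js_j=\theta\int_0^1L-\theta\bar q$ and subtract spending. ∎

**Lemma 2.**

*Proof.* Raising any district's quality lowers $G$, and hence $P$, pointwise. This gives the first claim. For $R_j$, raising $s_j$ by $d$ is equivalent to lowering all other qualities by $d$, so $R_j$ does not fall.

Let $G^d$ and $P^d$ be the distribution and prices after $s_j$ rises by $d$. Since $\int(G-G^d)=\mu_jd$, we have $P-\Lambda\mu_jd\le P^d\le P$. Since $P'=W(G)$ is nondecreasing,

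$$dW(G(\ell))\le P(\ell+d)-P(\ell)\le dW(1).$$

Averaging over the homes of $j$ gives the stated bounds.

These bounds make every action outside $[\tilde e,c^{-1}(Y(1))]$ strictly dominated. Payoffs are continuous, so an equilibrium exists (Glicksberg, 1952). Raising $s_j$ by $d$ costs $c(e_j)d+o(d)$ and yields at least $d(\theta+\mathbb E[w_j]-\Lambda\mu_j)$. Letting $d\downarrow0$ gives (3). ∎

**Lemma 3.**

*Proof.* Draw $e$ from the equilibrium, and then draw a home uniformly. Let $x$ be the spending of its district, $t$ the rank of its occupant, and $y=Y(t)$. Given $e$, the rank $t$ is uniform. Write $\psi=\varphi\circ Y^{-1}$, and note that $\psi(v)\le v$. Put

$$a=\mathbb E[y\mid x],\qquad b=\mathbb E[\psi(y)\mid x]\le a.$$

By Lemma 2, $c(x)\ge\max\{\theta,\,a-\Lambda\bar\mu\}$ almost surely. Define

$$H(v)=(c^{-1})'(v)\,\mathbf 1\{v<c(k)\},\qquad C(z,\beta)=\int_z^\infty\Big(1-\frac\beta v\Big)H(v)\,dv.$$

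By Assumption 1, $H$ is nonnegative and nonincreasing.

*Step 1: hold residents in place.* Let $\ell=L(t)$ be the home's location quality. Under $e\vee k$ this becomes $\hat\ell=\ell+s(x\vee k)-s(x)$. Let $\hat L$ be the quantile function of $\hat\ell$ given $e$. Since $\varphi$ is nondecreasing, the rearrangement inequality gives $\int\varphi\hat L\ge\mathbb E[\varphi(t)\hat\ell\mid e]$. By (2),

$$\mathbb E[S(e)-S(e\vee k)]\le\mathbb E\big[(k-x)_+-\psi(y)\,(s(x\vee k)-s(x))\big]=\mathbb E\,C(c(x),b).$$

The equality uses the substitution $v=c(\cdot)$ and the fact that $C$ is affine in its second argument.

*Step 2: remove market power.* We have

$$C(c(x),b)-C(a,b)=\int_{c(x)}^a\Big(1-\frac bv\Big)H(v)\,dv.$$

If $c(x)\ge a$, this is nonpositive because $b\le a$. Otherwise the interval lies in $[\theta,a]$ and has length at most $\Lambda\bar\mu$. On it the integrand is at most $(a-b)/(\theta c'(\tilde e))$. Since $\mathbb E[a-b]=\int_0^1(1-t)W'\,dt=\bar W$,

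$$\mathbb E\,C(c(x),b)\le\mathbb E\,C(a,\psi(y))+\xi.$$

*Step 3: perfect sorting is the worst case.* Let $\sigma(a)=1-\psi(a)/a\ge0$. I claim that for all $a,y\in[\theta,Y(1)]$,

$$\int_a^y\Big(1-\frac{\psi(y)}v\Big)H(v)\,dv\le\sigma(a)H(a)(y-a).\tag{8}$$

First take $H\equiv1$. The claim is then $\psi(y)\log(y/a)\ge\psi(a)(y-a)/a$. If $\psi(a)\le0$, monotonicity of $\psi$ gives

$$\psi(y)\log\frac ya\ge\psi(a)\log\frac ya\ge\psi(a)\frac{y-a}a.$$

If $\psi(a)>0$, monotonicity of $\psi(v)/v$ gives

$$\psi(y)\log\frac ya\ge\frac{\psi(a)}a\,y\log\frac ya\ge\psi(a)\frac{y-a}a.$$

Now take general $H$, and write $n(v)=1-\psi(y)/v$. There are three cases.

- If $y<a$, then $n\ge0$ and $H\ge H(a)$ on $[y,a]$. So $\int_y^anH\ge H(a)\int_y^an\ge H(a)\sigma(a)(a-y)$.
- If $y>a$ and $\psi(y)\le0$, then $n\ge0$ and $H\le H(a)$ on $[a,y]$. So $\int_a^ynH\le H(a)\sigma(a)(y-a)$.
- If $y>a$ and $\psi(y)>0$, then $n$ is increasing and $H$ is nonincreasing. Let $\bar H\in[0,H(a)]$ be the average of $H$ on $[a,y]$. Chebyshev's integral inequality gives $\int_a^ynH\le\bar H\int_a^yn\le H(a)\sigma(a)(y-a)$.

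This proves (8). Its left side equals $C(a,\psi(y))-C(y,\psi(y))$. Its right side has mean zero given $x$. Hence $\mathbb E\,C(a,\psi(y))\le\mathbb E\,C(y,\psi(y))$.

*Step 4: evaluate.* Let $F$ be the CDF of $y$. Integrating $\varphi=-\frac d{dt}[(1-t)Y]$ gives $\mathbb E[\psi(y)\mathbf 1\{y\le v\}]=\theta-v(1-F(v))$ for $v\ge\theta$. Therefore

$$\mathbb E\,C(y,\psi(y))=\int_\theta^\infty H(v)\Big[F(v)-\frac\theta v+1-F(v)\Big]dv=\Omega(k).\qquad∎$$

**Proposition 1.**

*Proof.* For $z\ge k$ define $\Phi(z)\in[f,z]$ by $s(\Phi(z))=s(z)-s(k)+s(f)$. Then $\Phi'(z)=c(\Phi(z))/c(z)$, and

$$(\log\Phi')'(z)=\frac{c'(\Phi(z))-c'(z)}{c(z)}\le0.$$

So $\Phi(z)\le f+\frac{c(f)}{c(k)}(z-k)$. Passing from $e\vee k$ to $e'$ changes no $R_j$. Thus

$$\Pi_j(e')-\Pi_j(e\vee k)\ge\Omega(k)-\Omega(f)+\Big(1-\frac{c(f)}{c(k)}\Big)(e_j-k)_+.\tag{9}$$

Average (9) and apply Lemma 3. ∎

**Theorem 1.**

*Proof.* Take $g,f,k,\rho$ as in (6), and let $e^{+}=c^{-1}(Y(1))$. By Lemma 2 and convexity of $c$,

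$$\frac{\bar W-\Lambda\bar\mu}{c'(e^+)}\le g\le e^+-\tilde e.$$

For $\bar\mu\le\bar W/(2\Lambda)$, this places $g$ in a compact subset of $(0,\infty)$ that does not depend on the geography.

Convexity gives $c(k)\ge2c(f)-\theta=(2-\rho)c(f)$. Also $\Omega(f)\le(1-\rho)g/4$ and $\mathbb E\sum_j\mu_j(e_j-k)_+\ge g/2$. The right side of (5) is therefore at least

$$\frac{1-\rho}{2-\rho}\cdot\frac g2-(1-\rho)\frac g4-\xi=\frac g4\cdot\frac{\rho(1-\rho)}{2-\rho}-\xi.$$

The first term on the right is positive and continuous in $g>0$, while $\xi$ is proportional to $\bar\mu$. So the expression is positive for all $\bar\mu$ below a threshold that depends only on $W$, $s$ and $\theta$.

Some realization of $e'$ then has $S(e')>\mathbb E\,S(e)$, and every realization has floor $f$. Choose the payments $T_j$ to divide the gain equally per home. ∎

**Proposition 2.**

*Proof.* Let $f=\bar e/6$, $k=2f$ and $A=\sum_j\mu_j(k-e_j)_+\le k-\tilde e$. Assumption 1 gives $c(f)\le c(k)/2$. By (5),

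$$S(e')-S(e)-A\ \ge\ \tfrac12(4f+A)-(f-\tilde e)-\xi-A\ \ge\ \tfrac32\tilde e-\xi>0.$$

Let $B_j=\theta s_j+R_j$ and $\Delta_j=B_j(e')-B_j(e)$. We have

$$B_j(e')\le B_j(e\vee k)\le B_j(e_j\vee k,e_{-j})\le B_j(e)+(k-e_j)_+.$$

The first inequality holds because the cut changes no $R_j$, the second by Lemma 2, and the third because $e_j$ is a best response. Hence $\delta=S(e')-S(e)-\sum_j\mu_j(\Delta_j)_+$ is positive.

Set $e'_j+T_j=e_j+\min\{0,\Delta_j\}-\delta$. These payments balance, lower every tax bill, and raise every payoff by at least $\delta$. ∎

The remaining upper bounds use the following construction, which does not need Assumption 2.

**Lemma 4.** *Let $s=\log$. Partition $[0,1]$ into finitely many intervals and assign each to a district. Let $I_j$ be the union of $j$'s intervals, and $b_j$ the average of $\varphi$ on $I_j$. There is a geography with $\mu_j=|I_j|$ whose unique equilibrium is*

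$$e_j=\theta+\frac1{\mu_j}\int_{I_j}\int_{[0,t]\setminus I_j}W'(u)\,du\,dt,$$

*and in which every acceptable reform with floor $\theta$ satisfies*

$$0\le S(e')-S(e)=\sum_j\mu_j\big[b_j\log(e_j'/e_j)-e'_j+e_j\big].\tag{10}$$

*If $I_1$ is the lowest interval, such a reform changes $\Pi_1$ by $\theta\log(e_1'/\theta)-e'_1+\theta$.*

*Proof.* To the $i$th lowest interval attach a mass of homes equal to its length, with qualities uniform on $[iD,iD+1]$. The number $D$ is chosen below.

By Lemma 2, equilibrium actions lie in $[\theta,Y(1)]$. Let $e$ be any profile in this range, and let $e'\ge\theta$ have largest entry $z\ge Y(1)$. Their quantile functions differ by at most $\log(z/\theta)$. By (2),

$$S(e')-S(e)\le\|\varphi\|_\infty\log(z/\theta)+Y(1)-z\min_j\mu_j.$$

So there is $M\ge Y(1)$, independent of $D$, such that every acceptable reform with floor $\theta$ lies in $[\theta,M]^N$.

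Take $D>1+\log(M/\theta)$. On $[\theta,M]^N$ the groups of homes never overlap in location quality. Thus for $t\in I_j$, the difference $L(t)-s_j$ does not depend on $e$. By (7), $R_j$ is affine in $(s_1,\dots,s_N)$, and its coefficient on $s_j$ is the double integral in the statement divided by $\mu_j$. This gives the unique equilibrium.

Equation (10) follows from (2). If $I_1$ is the lowest interval, (7) shows that $R_1$ is constant. ∎

**Theorem 2.**

*Proof.* Part (i) is Proposition 1 with $k=f/\lambda$.

For part (ii), put $k=f/\lambda$, $\gamma=k/m$ and $\nu=\gamma/\lambda$. Then $\theta<k<m$ and $\nu\le1$, with $\nu=1$ when $\lambda=\sqrt{f/m}$.

*Valuations.* Let $Y_\infty(t)=k(1-t)^{\gamma-1}$, which has mean $m$. Define $W=Y_n-\theta$, where

$$Y_n(t)=\min\{\theta+nt,\ k(1+1/n-t)^{\gamma-1}\}.$$

For large $n$ the linear branch is lower at $t=0$ and higher at $t=1$. The other branch is convex, so they cross exactly once, at some $t_n\le kn^{-\gamma}$.

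On the linear branch $(1-t)Y_n'$ is decreasing, and it jumps down at $t_n$. On the other branch,

$$\frac{\varphi_n}{Y_n}=1-(1-\gamma)\frac{1-t}{1+1/n-t},$$

which is positive and increasing. So Assumption 2 holds. Moreover $\varphi_n\le Y_n\le Y_\infty$. As $n\to\infty$, $Y_n\to Y_\infty$ and $\varphi_n\to\gamma Y_\infty$ on $(0,1)$.

*A bound on all reforms.* Apply Lemma 4 with $I_j=[(j-1)/N,j/N)$. Then $e_j=Y_n((j-1)/N)$. Let

$$\chi(b)=\max_{z\ge f}(b\log z-\nu z)=b\log f-\gamma k+\chi_+(b).$$

Here $\chi_+(b)=b\log\frac b{\gamma k}-b+\gamma k$ for $b\ge\gamma k$, and $\chi_+(b)=0$ otherwise.

Suppose an acceptable reform has floor $f$ and mean spending at least $\lambda\bar e$. Then (10) gives

$$0\le\frac1N\sum_j\big[\chi(b_j)-b_j\log e_j+e_j\big]-(\lambda-\gamma)\bar e.\tag{11}$$

If $\nu=1$, the condition on mean spending is not needed for (11).

*Limits.* Integration by parts gives $\int\varphi_n=\theta$ and $\int(Y_n-\varphi_n\log Y_n)=\theta-\theta\log\theta$. As $N\to\infty$, the right side of (11) therefore tends to

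$$J_n=\theta+\theta\log(f/\theta)-\gamma k+\int_0^1\chi_+(\varphi_n)\,dt-(\lambda-\gamma)\int_0^1Y_n\,dt.$$

The function $\chi_+(Y_\infty)$ is integrable and dominates $\chi_+(\varphi_n)$. Using $\int Y_\infty\log(Y_\infty/k)=k(1-\gamma)/\gamma^2$,

$$\int_0^1\chi_+(\varphi_n)\,dt\to\gamma\int_0^1\Big[Y_\infty\log\frac{Y_\infty}k-Y_\infty+k\Big]dt=m-2k+\gamma k.$$

Hence

$$J_n\to(1-\lambda)m-k+\theta+\theta\log(f/\theta)=\Gamma<0.$$

Fix $n$ with $J_n<0$ and $|\int Y_n-m|<\delta$. For all large $N$, we have $|\bar e-m|<\delta$ and (11) fails. ∎

**Proposition 3.**

*Proof.* (a) Apply Lemma 4 with $N$ equal intervals. Without a transfer, district 1 strictly loses from any $e_1'>\theta$.

(b) With two equal intervals, $e_1=\theta$, $b_1=2\theta-Y(1/2)<\theta$ and $e_2=b_2=Y(1/2)$. If $e_1'>\theta$, the first summand of (10) is negative and the second is nonpositive.

(c) Let $\theta=1$, and let $W$ be piecewise linear through the points $(0,0)$, $(\frac12,\varepsilon)$, $(\frac12+\varepsilon,1)$ and $(1,1+\varepsilon)$. Cut each of the three rank intervals into $n$ equal pieces. For each $i$, the $i$th pieces of the first two intervals form one poor district. Each piece of the third interval is a rich district.

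Apply Lemma 4. Uniformly in $n$, rich districts have $e_j=2+O(\varepsilon)$ and $b_j=2+O(\varepsilon)$. Poor districts have $e_j=1+O(\varepsilon)$. They also have $b_j=O(\varepsilon)$, because $Y$ and $(1-t)W'$ both average $1+O(\varepsilon)$ over their ranks.

For a reform with fixed floor $f>1$, the sum in (10) is thus at most $-(f-1)/2+O(\varepsilon)$. Meanwhile $\bar e=3/2+O(\varepsilon)$. Take $f=1+\beta/4$ and $\varepsilon$ small. ∎

**Proposition 4.**

*Proof.* Let $G\ge\hat G$ have price schedules $P$ and $\hat P$. Wherever $P<\hat P$ we would have $P'\ge\hat P'$, so $P\ge\hat P$ everywhere. It follows that

$$(P-\hat P)'\le\Lambda(G-\hat G).\tag{12}$$

The $R_j$ still depend only on quality gaps. As in Lemma 2, $R_j$ is therefore nondecreasing in $s_j$, so $e_j\ge\tilde e$. By (12), raising $s_j$ by $d$ lowers the schedule by at most $\Lambda\mu_jd$. This gives (3), with $w_j$ the average of $P'$ over $j$'s homes. Inequality (9) is unchanged.

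From here on, hats refer to the profile $e\vee k$.

(a) Normalize home qualities to lie in $[0,h]$, and let $i$ be a district with the lowest spending. If $k\le e_i$, then $e\vee k=e$ and (9) suffices. So let $k>e_i$.

We have $R_i\le\bar\omega h$. By deviating to $z\in[e_i,k]$, district $i$ would obtain an average user cost of at least $P(s(z))-\Lambda\bar\mu[s(k)-s(\tilde e)]$. Since the deviation is unprofitable, that average is at most $R_i+\Omega(z)-\Omega(e_i)$. As $P'\le\bar\omega$ and $\Omega\ge0$,

$$P(s(z)+h)\le\Omega(z)+\xi'\qquad\text{for }z\in[e_i,k].$$

If $e_j\le k$, passing to $e\vee k$ costs district $j$ at most

$$P(s(e_j)+h)+\Omega(k)-\Omega(e_j)\le\Omega(k)+\xi'.$$

Above $s(k)+h$ we have $G=\hat G$, so $P-\hat P$ is nonincreasing there by (12). Hence $P-\hat P\le P(s(k)+h)$ everywhere. So districts with $e_j>k$ also lose at most $\Omega(k)+\xi'$. Add (9).

(b) Say that one distribution is less dispersed than another if the second quantile function minus the first is nondecreasing. Lewis and Thompson (1981) show that this order is preserved by adding an independent random variable with a log-concave density.

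School quality is less dispersed under $e\vee k$ than under $e$, and home quality is independent of the district. So $L-\hat L$ is nondecreasing. Thus $\kappa=\hat L\circ G$ is nondecreasing and 1-Lipschitz on the interval of equilibrium locations.

The function $u=\hat P\circ\kappa$ vanishes at the worst location and satisfies $u'=\omega(G,u)\kappa'$ almost everywhere. Wherever $u>P$ we would have $u'\le P'$, so $u\le P$. Therefore $u'\ge\omega(G,P)\kappa'=W(G)\kappa'$. It follows that

$$\hat P(\hat L(t))\ge\int_0^tW\,d\hat L,\qquad P(L(t))=\int_0^tW\,dL.$$

So (2) holds at $e$, and its right side is a lower bound for $S$ at $e\vee k$. These two facts, together with (3) and $e_j\ge\tilde e$, are all that the proof of Lemma 3 uses about the equilibrium. Hence (5) holds.

The final claim follows from the calculation in the proof of Theorem 1. ∎
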